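# Optimal Limited Partnership Agreements under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carried interest is often computed deal by deal, although pooling projects is known to reduce agency rents. Can deal-by-deal pay be the best of all contracts? I study a risk-neutral general partner with limited liability who runs any number of heterogeneous projects. Investors know each project's technology but not the dependence among returns, and they judge a contract by its worst case. If each project's effort problem is concave, or is smooth and solvable by the first-order approach, then no deterministic contract guarantees more than deal-by-deal pay. This is a moral hazard counterpart of Carroll's separation theorem for screening. Two other payment methods emerge under different assumptions. With finitely many actions and action-dependent correlation, it suffices to add one fund-level clawback. When investors know only the costs and expected total returns of finitely many strategies, and must keep out fly-by-night operators, a fixed share of whole-fund profit is as good as any contract.

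## 1 Introduction

A private equity agreement must say how the gains on some investments are set against the losses on others. Under the American, or deal-by-deal, method, the general partner (GP) earns carry on each project separately. Under the European, or whole-portfolio, method, she shares only in the profit that the limited partners (LPs) make on the entire fund.

The first method is hard to explain. Since Diamond (1984) and Laux (2001), it has been understood that pooling relaxes limited liability, because the reward from one project can be withheld when another fails. Deal-by-deal pay gives up this instrument. Rezaei (2021) shows, with two heterogeneous projects, that it can still beat contracts written on the total return. But once pay may depend freely on the two returns, the optimal contract in that paper ties the projects together again.

These arguments assume that the LP knows a good deal about the joint distribution of returns. A track record contains many deals and few funds, so it says more about individual projects than about their dependence. The GP, who picks the companies, is likely to understand their common exposures and may even choose them. I therefore let the LP know how each action affects the return on its own project, and nothing about the dependence. He wants the contract with the highest guaranteed payoff.

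The main result is that deal-by-deal pay is then exactly optimal (Proposition 2). It holds for any number of projects, with different bounded return distributions, and with or without monotonicity restrictions on securities. The only substantive assumption is made one project at a time: the GP's problem is concave, or it is smooth and the first-order approach is valid. The result also holds when the GP chooses the dependence herself.

Two refinements follow. With scalar effort, full support, interior effort below the efficient margin, and correlation that may vary with effort, *every* optimal contract is deal-by-deal (Proposition 3). With monotone securities, monotone likelihood ratios and a concavity condition, an optimal contract is a fixed share of each project's return above its own hurdle (Proposition 4). This is the American waterfall.

To prove the main result, I confront a contract with the dependence that the GP likes best. Under that dependence, optimal transport duality shows that the contract pays the same as some deal-by-deal contract, with probability one. The main step is to select that deal-by-deal contract so that it also reproduces her incentives on all projects at once.

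The approach also shows when other methods should be used. If the GP has no project-level record and must be told apart from a fly-by-night operator, European carry is enough (Proposition 5). This agrees with the sorting of contracts by reputation that Rezaei (2021) draws from Hüther et al. (2020). If actions are finite and correlation may vary with them, deal-by-deal pay with one clawback is enough (Proposition 6). Finally, in Rezaei's model of privately observed project quality, I find the cheapest contract that induces efficient behavior under every correlation, for any number of projects whose chances of being good sum to at most one in pairs (Proposition 7).

The paper belongs to the literature on joint financing, which also includes Axelson et al. (2009) and Bond and Gomes (2009). Saig et al. (2026) study binary tasks with known dependence. They show that separate contracts can cost $n$ times the optimum for $n$ independent tasks, and unboundedly more for dependent ones. They list robustness to the dependence structure as an open direction. The idea that a borrower can undo cross-pledging by choosing correlated projects appears, for two identical binary projects, in Tirole (2006, Section 4.2).

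The paper also relates to robust design. Carroll (2017) proves that separate screening is optimal when only the marginal distributions of types are known. That model has no hidden action and no limited liability, and here the marginals are chosen by the agent. Carroll (2015), Dütting et al. (2019) and Barron et al. (2020) obtain linear contracts from supporting-line arguments.

The closest argument is that of Zuo (2026). His principal knows only the mean of a signal vector, and an affine contract that supports the concave envelope of a given contract is shown to do at least as well. When returns are finite and probabilities are linear in actions, Proposition 1 is essentially that argument applied to indicator signals. Beyond that case, I allow general return distributions that depend nonlinearly on effort, and I do not need the GP's problem to be concave. The worst case is also a distribution of shocks that does not vary with her actions. Bounding a claim on a portfolio by a portfolio of claims is familiar from basket options (Hobson et al., 2005).

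Section 2 presents the model and Section 3 the main results. Section 4 treats a GP without a reputation. Section 5 covers indivisible effort and private information, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

An LP (he) has committed capital to $n\ge2$ projects run by a GP (she). Both are risk-neutral. The LP offers a contract, the GP privately chooses all her actions, and then returns are realized.

On project $i$ the GP chooses $a_i$ from a compact set $A_i\subset\mathbb R^{d_i}$. Her cost $c_i(a_i)\ge0$ is continuous and is zero for some action. The return $x_i$ lies in a compact set $Y_i\subset\mathbb R_+$. Its distribution $\mu_i(a_i)$ is weakly continuous in $a_i$, with mean $m_i(a_i)$. Write $E_{a_i}$ for expectation under $\mu_i(a_i)$, and put

$$A=\prod_iA_i,\quad Y=\prod_iY_i,\quad c(a)=\sum_ic_i(a_i),\quad m(a)=\sum_im_i(a_i),\quad X=\sum_ix_i.$$

A contract pays $s(x)$ to the GP and $X-s(x)$ to the LP. I consider two classes of contracts.

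- **Limited liability ($\mathcal L$).** The function $s:Y\to\mathbb R_+$ is continuous. Continuity is no restriction when $Y$ is finite.
- **Monotone securities ($\mathcal M$).** In addition, $s(x)\le X$, and raising any one return by $t>0$ raises $s$ by an amount in $[0,\alpha t]$.

Here $\alpha\in(0,1]$ is fixed. The case $\alpha=1$ says that both parties hold nondecreasing claims, and a smaller $\alpha$ caps the carry rate.

Let $\mathcal S$ be either class, and let $\mathcal S_i$ be the same class for project $i$ alone. The GP's outside option is zero, so she accepts any contract. She breaks ties in the LP's favor.

### 2.1 Deal-by-deal contract

A contract is *deal-by-deal* if $s(x)=\sum_if_i(x_i)$ with $f_i\in\mathcal S_i$. Let $u_i(f_i,a_i)=E_{a_i}f_i-c_i(a_i)$. The LP's value from project $i$ alone is

$$\Pi_i=\sup\{m_i(a_i)-E_{a_i}f_i:\ f_i\in\mathcal S_i,\ a_i\text{ maximizes }u_i(f_i,\cdot)\}.\tag{1}$$

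Project $i$ is *concave* if $A_i$ is convex and $u_i(f_i,\cdot)$ is concave for every $f_i\in\mathcal S_i$.

It is *smooth* if $A_i$ is convex, $c_i$ is continuously differentiable, and $\mu_i(a_i)$ has a density $\varphi_i(x_i|a_i)$ with respect to a fixed finite measure, with $\varphi_i$ and $\nabla_{a_i}\varphi_i$ jointly continuous. For a smooth project, the *relaxed problem* replaces the constraint in (1) by the first-order condition

$$\nabla_{a_i}u_i(f_i,a_i)\cdot(b_i-a_i)\le0\quad\text{for all }b_i\in A_i.\tag{2}$$

Its value $\bar\Pi_i$ is at least $\Pi_i$.

**Assumption 1.** *Each project is either concave, or smooth with $\bar\Pi_i=\Pi_i$.*

With convex costs, a project is concave whenever $\mu_i$ is affine in the action. This covers the choice of a success probability, and the choice of an arbitrary distribution over finitely many returns. In the class $\mathcal M$, it is also concave under the convex distribution function condition of Rogerson (1985). No first-order approach is assumed for the fund as a whole. Assumption 1 is used only in Section 3.

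## 3 Optimal Portfolio Contracting

### 3.1 Correlation structure

Let $\Gamma(a)$ be the set of distributions on $Y$ with marginals $\mu_1(a_1),\dots,\mu_n(a_n)$. A *correlation structure* $\pi$ is a weakly continuous map $a\mapsto\pi_a\in\Gamma(a)$.

The structure is *exogenous* if there is one random vector $\omega$, with uniform marginals on $[0,1]$, such that for every $a$ the returns are

$$x_i=F_i^{-1}(\omega_i|a_i).$$

Here $F_i^{-1}(\cdot|a_i)$ is the quantile function of $\mu_i(a_i)$. In an exogenous structure, effort affects neither the shocks nor the return on any other project.

The GP knows $\pi$ and maximizes $E_{\pi_a}s-c(a)$. Let $\Pi(s,\pi)$ be the LP's resulting payoff, $m(a)-E_{\pi_a}s$. The LP does not know $\pi$. His guarantee is

$$G(s)=\inf_\pi\Pi(s,\pi)\qquad\text{or}\qquad G_0(s)=\inf_{\pi\text{ exogenous}}\Pi(s,\pi),$$

according to which structures he thinks possible. Clearly $G\le G_0$. A deal-by-deal contract gives him the same payoff under all structures.

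### 3.2 The optimal contract

The first result says that every contract turns into a deal-by-deal contract under some distribution of shocks.

**Proposition 1 (Replication).** *Suppose each project is concave or smooth, and let $s\in\mathcal S$. There is an exogenous structure $\pi$ with the following property. For every best response $a$, there are $k\ge0$ and $f_i\in\mathcal S_i$ such that:*

1. *$s(x)\le k+\sum_if_i(x_i)$ on $Y$, with equality $\pi_a$-almost surely;*
2. *$a_i$ maximizes $u_i(f_i,\cdot)$ if project $i$ is concave, and satisfies (2) if it is smooth.*

**Proposition 2 (Optimality of deal-by-deal pay).** *Under Assumption 1,*

$$\sup_{s\in\mathcal S}G(s)=\sup_{s\in\mathcal S}G_0(s)=\sum_{i=1}^n\Pi_i.$$

*Deal-by-deal contracts approach this value, and they attain it if each problem (1) has a solution. The value is unchanged if the LP may offer a finite menu of contracts. It is also his optimal value when the GP chooses both $a$ and a distribution in $\Gamma(a)$.*

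To see the force at work, take the class $\mathcal L$. Let project $i$ succeed with probability $a_i\in[0,1]$ and return zero otherwise, at an increasing, convex and differentiable cost. Suppose all shocks coincide. Multiplying every effort by $t<1$ then multiplies the probability of every outcome other than total failure by $t$. To deter this deviation, a contract must satisfy

$$E_{\pi_a}s-s(0)\ge\sum_ia_ic_i'(a_i).$$

The right side is exactly the cost of inducing $a$ with separate bonuses $c_i'(a_i)$. Pooling works by using one punishment against many deviations. It fails when the GP can make all her deviations hurt in the same states.

For example, take two projects that return 1 on success, with cost $a_i^3$. Deal-by-deal pay gives the LP $4/9\approx0.44$. Paying $\sqrt2$ only after two successes gives him about $0.63$ under independence, in line with Proposition 8 of Rezaei (2021). The same contract gives him about $0.28$ when the shocks coincide.

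With richer returns, perfect correlation need not be bad for the LP, since it lets him use one project as a benchmark for another. The structure in Proposition 1 is therefore tailored to the contract. It is the one that gives the GP her highest utility.

### 3.3 Uniqueness and the American waterfall

Proposition 2 leaves open whether some pooled contract does equally well. The next result rules this out when the agency problem depresses effort.

**Proposition 3 (Uniqueness).** *Suppose each project is smooth with $\bar\Pi_i=\Pi_i$, each $A_i$ is an interval, and every $\mu_i(a_i)$ has support $Y_i$. Suppose also that at every solution of each relaxed problem, $a_i$ is interior and $0<c_i'(a_i)<m_i'(a_i)$. Then every $s\in\mathcal S$ with $G(s)=\sum_i\Pi_i$ is deal-by-deal.*

Under a contract that is not additive, the GP strictly prefers some dependence to independence. She will distort her effort a little to obtain it, and some such distortion hurts the LP.

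Proposition 2 also reduces the design of the fund to $n$ one-project problems. The argument of Innes (1990) then gives the form of the contract.

**Proposition 4 (American carry).** *Let $\mathcal S=\mathcal M$. Suppose each project is smooth, $A_i$ is an interval, and $\varphi_i$ is a positive Lebesgue density on $Y_i=[0,\bar y_i]$. Suppose $\partial_{a_i}\varphi_i/\varphi_i$ is strictly increasing in $x_i$, and $\alpha E_{a_i}(x_i-K_i)^+-c_i(a_i)$ is concave in $a_i$ for every $K_i\in Y_i$. Then there are hurdles $K_1,\dots,K_n$ such that*

$$s(x)=\alpha\sum_i(x_i-K_i)^+$$

*maximizes both $G$ and $G_0$ over $\mathcal M$.*

## 4 Non-Reputable GP

Now suppose the GP has no project-level record. She has a finite set $A$ of fund strategies. For each one, the LP knows only its cost $c(a)\ge0$ and its expected total return $m(a)>0$. Some strategy costs zero. Any distribution $\pi_a$ on $\mathbb R_+^n$ with $E_{\pi_a}X=m(a)$ is possible, and the guarantee is the infimum over all such assignments.

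Let $K>0$ be the committed capital. Following Axelson et al. (2009), the LP keeps out fly-by-night operators by paying nothing unless the fund returns more than $K$. A contract is thus any Borel function with $0\le s(x)\le X$ and with $s(x)=0$ whenever $X\le K$.

**Proposition 5 (European carry).** *In this setting, for every contract $s$ there is $\beta\in[0,1]$ such that $\beta(X-K)^+$ has at least as high a guarantee as $s$.*

The proof adapts the supporting-line argument of Carroll (2015) and Dütting et al. (2019) to the fly-by-night constraint, which excludes their linear contracts.

Together, Propositions 2 and 5 tie the method of payment to what investors know. Knowledge of individual projects supports pay by project. Knowledge of the fund's expected return alone supports pay on the fund.

## 5 Extension

### 5.1 Indivisible effort

Return to the model of Section 2. Assumption 1 cannot simply be dropped, as the following example with $\alpha=1$ shows.

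Project 1 returns 4 with probability $1/4$ at no cost, or with probability $3/4$ at cost 1. Otherwise it returns zero. Project 2 returns zero at no cost, or 2 for sure at cost $1/2$. Then $\Pi_1=\Pi_2=3/2$. Since project 2 is riskless, there is only one correlation structure. The contract $(x_1/2+x_2-2)^+$ induces both efforts and gives the LP $7/2$.

This kind of pooling is the only kind the LP needs.

**Proposition 6 (One clawback suffices).** *Let the sets $A_i$ be finite, with arbitrary costs and return distributions. For every $s\in\mathcal S$, there are $f_i\in\mathcal S_i$ and $H\ge0$ such that*

$$\tilde s(x)=\Big(\sum_if_i(x_i)-H\Big)^+$$

*belongs to $\mathcal S$ and satisfies $G(\tilde s)\ge G(s)$.*

To read this contract, split $H$ into amounts $H_i$. Project $i$ credits or debits $f_i(x_i)-H_i$ to a carry account, and the GP keeps the final balance if it is positive. This is deal-by-deal carry with a clawback limited to the carry earned.

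### 5.2 Private information about quality

Consider the model of Rezaei (2021) with $n$ projects. Screening project $i$ costs $c_i>0$ and makes it good with probability $\lambda_i$. An unscreened project is bad. The GP observes all qualities and then decides which projects to fund.

A funded good project returns $R$. A funded bad project returns $R$ with probability $p_i>0$ and zero otherwise. An unfunded project returns the capital $I$. Assume $p_iR<I$ and $\lambda_i(R-I)>c_i$. The *first best* is then to screen every project and fund exactly the good ones.

Let $Q$ be the random set of projects that would be good if screened. Let $L$ be the random set of projects that would succeed if bad. A correlation structure now consists of any distributions for $Q$ and $L$ with $\Pr(i\in Q)=\lambda_i$ and $\Pr(i\in L)=p_i$. The two sets are independent of each other and of the GP's actions. In the original model, bad projects succeed independently. Here the LP does not know their dependence either.

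Assume $\lambda_i+\lambda_j\le1$ for $i\ne j$. For two projects, this is the condition under which all values of Rezaei's parameter $\rho$ are feasible. Order the projects so that $p_1\ge\dots\ge p_n$, and put

$$w_i=\frac{c_i}{\lambda_i},\qquad z^*=\max_{1\le k\le n}\ \frac{p_k}{1-p_k}\sum_{i\le k}w_i.$$

Let $s^*$ pay nothing if some project returns zero, and pay $z^*+\sum_{i:x_i=R}w_i$ otherwise.

**Proposition 7 (Screening and investment).** *In this model:*

1. *The contract $s^*$ induces the first best under every structure and leaves the GP the rent $z^*$.*
2. *Any nonnegative contract that induces the first best under every structure pays at least $s^*$ at every outcome.*
3. *The contract $s^*$ has the highest guarantee among all nonnegative contracts if*
$$z^*\le\Delta:=\min_i\min\{\lambda_i(R-I)-c_i,\ \lambda_{\min}(I-p_iR)\}.$$

The cheapest deal-by-deal contract that induces the first best leaves the rent $\sum_i\frac{p_i}{1-p_i}w_i$ (Rezaei, 2021, Section 2.1). This equals $z^*$ when all the $p_i$ coincide, and exceeds it otherwise.

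With known correlation, Rezaei finds that a larger difference $p_1-p_2$ favors deal-by-deal over whole-portfolio pay. With unknown correlation, differences among the $p_i$ are exactly what makes it worthwhile to link the projects.

## 6 Conclusion

The case for pooling rests on investors' knowledge of how projects move together. Without that knowledge, and under standard conditions on each project, deal-by-deal pay is an optimal contract. Clawbacks become useful when deviations are indivisible. Whole-fund carry suffices when investors have no project-level information and must deter impostors.

The analysis assumes risk neutrality and actions taken before any return is seen. It does not cover lotteries over contracts that are drawn before the GP acts. Propositions 3 and 6 let correlation vary with actions, and I have not proved them for exogenous structures alone.

## 7 Appendix: Proofs

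I use three standard results.

- **Duality** (Kellerer, 1984). For continuous $s$ on $Y$, the maximum $\bar V(a)=\max_{\gamma\in\Gamma(a)}E_\gamma s$ exists. It equals the infimum of $\sum_iE_{a_i}f_i$ over continuous $f_i$ with $\sum_if_i(x_i)\ge s(x)$ on $Y$.
- **Sklar's theorem** (see Rüschendorf, 2009). Every $\gamma\in\Gamma(a)$ is the distribution of $(F_i^{-1}(\omega_i|a_i))_i$ for some $\omega$ with uniform marginals.
- **Minimax** (Sion, 1958). A continuous function on a product of two compact convex sets, convex in its first argument and concave in its second, has $\min\max=\max\min$.

Weak convergence implies almost everywhere convergence of quantile functions. Hence every $\omega$ with uniform marginals defines a weakly continuous structure.

### 7.1 Two lemmas

Fix a continuous $s\ge0$, and let

$$\delta_i(y',y)=\max_{x_{-i}}\,[s(y',x_{-i})-s(y,x_{-i})]^+.$$

Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_n)$ that satisfy, at all arguments,

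$$\sum_if_i(x_i)\ge s(x),\qquad0\le f_i\le\max s,\qquad f_i(y')-f_i(y)\le\delta_i(y',y).\tag{3}$$

If $s\in\mathcal S$, the last condition implies $f_i-\min f_i\in\mathcal S_i$. Indeed, it makes $f_i$ continuous. For $s\in\mathcal M$, it also makes $f_i$ nondecreasing with slope at most $\alpha$.

**Lemma 1.** *The set $\mathcal F$ is convex and compact in the supremum norm, and $\bar V(a)=\min_{f\in\mathcal F}\sum_iE_{a_i}f_i$. In particular, $\bar V$ is continuous.*

*Proof.* The set is convex, closed and bounded. It is equicontinuous because $s$ is uniformly continuous. So it is compact by the Arzelà–Ascoli theorem.

Take continuous $f_i$ with $\sum_if_i\ge s$. For $i=1,\dots,n$ in turn, replace $f_i$ by

$$x_i\mapsto\max_{x_{-i}}\Big[s(x)-\sum_{j\ne i}f_j(x_j)\Big].$$

This weakly lowers $f_i$, preserves the first condition in (3), and establishes the last.

Since $s\ge0$, we have $\sum_i\min f_i\ge0$. Adding constants that sum to zero therefore makes every $f_i$ nonnegative. Finally, replace $f_i$ by $\min\{f_i,\max s\}$, which preserves the first and last conditions.

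The resulting tuple lies in $\mathcal F$, and its sum is nowhere higher than the original sum. Duality gives the formula. Continuity follows because $\sum_iE_{a_i}f_i$ is jointly continuous on the compact set $\mathcal F\times A$. ∎

**Lemma 2.** *Let $s\in\mathcal S$, and let each project be concave or smooth. If $a$ is a local maximizer of $\bar V-c$ on $A$, then there is $f\in\mathcal F$ with $\sum_iE_{a_i}f_i=\bar V(a)$ that satisfies part 2 of Proposition 1.*

*Proof.* Let $\mathcal F_a$ be the set of minimizers at $a$ in Lemma 1. It is nonempty, convex and compact. Define

$$\phi_i(f_i,b_i)=\begin{cases}u_i(f_i,b_i)-u_i(f_i,a_i)&\text{if project }i\text{ is concave},\\ \nabla_{a_i}u_i(f_i,a_i)\cdot(b_i-a_i)&\text{otherwise.}\end{cases}$$

The sum $\phi(f,b)=\sum_i\phi_i(f_i,b_i)$ is continuous on $\mathcal F\times A$, affine in $f$ and concave in $b$.

Fix $b\in A$. Put $a^t=a+t(b-a)$, and choose $f^t\in\mathcal F_{a^t}$. For small $t>0$,

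$$\sum_iu_i(f_i^t,a_i^t)=\bar V(a^t)-c(a^t)\le\bar V(a)-c(a)\le\sum_iu_i(f_i^t,a_i).\tag{4}$$

Consider the quotient $[u_i(f_i^t,a_i^t)-u_i(f_i^t,a_i)]/t$. For a concave project, it is at least $\phi_i(f_i^t,b_i)$. For any other project, it equals $\phi_i(f_i^t,b_i)+o(1)$, because the $f_i^t$ are uniformly bounded and the gradients of $\varphi_i$ and $c_i$ are uniformly continuous. Thus (4) gives $\phi(f^t,b)\le o(1)$.

Along some sequence $t\to0$, the tuples $f^t$ converge to a limit $f$. Continuity of $\bar V$ gives $f\in\mathcal F_a$, and we have $\phi(f,b)\le0$. Hence

$$\max_{b\in A}\min_{f\in\mathcal F_a}\phi(f,b)\le0.$$

By the minimax theorem, a single $f\in\mathcal F_a$ satisfies $\phi(f,b)\le0$ for all $b$. Taking $b_j=a_j$ for $j\ne i$ gives $\phi_i(f_i,b_i)\le0$ for all $b_i$. This is the claim. For a project that is both concave and smooth, maximization implies (2). ∎

### 7.2 Proof of Propositions 1 and 2

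Let $a^*$ maximize $\bar V-c$, with value $U^*$. By Sklar's theorem, there is an exogenous structure $\pi$ with $E_{\pi_{a^*}}s=\bar V(a^*)$. Under this structure, every $a$ satisfies

$$E_{\pi_a}s-c(a)\le\bar V(a)-c(a)\le U^*,$$

and $a^*$ attains $U^*$. So every best response $a$ maximizes $\bar V-c$ and has $E_{\pi_a}s=\bar V(a)$.

Apply Lemma 2 at such an $a$. The function $\sum_if_i-s$ is nonnegative and has mean zero under $\pi_a$, so it vanishes almost surely. Set $k=\sum_i\min f_i$, and subtract from each $f_i$ its minimum. This proves Proposition 1.

Under Assumption 1, each pair $(f_i,a_i)$ is feasible in a problem with value $\Pi_i$. Hence every maximizer $a$ of $\bar V-c$ satisfies

$$m(a)-\bar V(a)=\sum_i[m_i(a_i)-E_{a_i}f_i]-k\le\sum_i\Pi_i-k.\tag{5}$$

It follows that $G(s)\le G_0(s)\le\sum_i\Pi_i$.

Conversely, under a deal-by-deal contract, both parties' payoffs are sums over projects and do not depend on the structure. Optimal or nearly optimal contracts for (1) therefore attain or approach $\sum_i\Pi_i$.

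For a finite menu, build $\pi$ from the contract with the largest $U^*$. Any contract and action that the GP chooses under $\pi$ must give her this utility. Her action then maximizes $\bar V-c$ for the chosen contract, and her expected pay is $\bar V(a)$. So (5) applies.

If the GP chooses the distribution herself, she again maximizes $\bar V-c$ and is paid $\bar V(a)$. So (5) applies here too. ∎

### 7.3 Proof of Proposition 3

Let $G(s)=\sum_i\Pi_i$. If $s$ is a sum of functions of single returns, write it as a deal-by-deal contract plus a constant $k'\ge0$. Then $G(s)\le\sum_i\Pi_i-k'$, so $k'=0$ and we are done. Suppose from now on that $s$ is not such a sum.

Take the structure in Section 7.2, and let $a$ be the best response that the LP prefers. His payoff is at least $G(s)$. So (5) gives

$$m(a)-\bar V(a)=\sum_i\Pi_i,\tag{6}$$

and each $(f_i,a_i)$ solves the relaxed problem. Hence $a_i$ is interior, and $t_i=c_i'(a_i)/m_i'(a_i)$ lies in $(0,1)$.

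*Step 1: the GP strictly dislikes independence.* Let $\pi^0$ be the independent structure, and let $U^0$ be her maximal utility under it. Suppose $E_{\pi^0_b}s=\bar V(b)$ for some $b$. By Lemma 1, $s$ then equals a sum of continuous functions of single returns on the support of $\pi^0_b$. That support is $Y$, so this has been excluded. Since $U^0$ is attained, $U^0<U^*$.

*Step 2: $a$ is not a local maximizer of $\bar V-m$.* Suppose it is. Apply Lemma 2 with the continuously differentiable functions $m_i$ in place of $c_i$. Since $a$ is interior, we obtain $g\in\mathcal F$ with

$$\sum_iE_{a_i}g_i=\bar V(a),\qquad\frac{d}{da_i}E_{a_i}g_i=m_i'(a_i)>0.$$

Each $g_i$ is nonnegative, continuous and nonconstant, so $E_{a_i}g_i>0$.

Put $h_i=t_i(g_i-\min g_i)$. This contract belongs to $\mathcal S_i$ and satisfies (2) at $a_i$ for the true cost $c_i$. Also $\sum_iE_{a_i}h_i<\bar V(a)$. By (6), $\sum_i\bar\Pi_i>\sum_i\Pi_i$, a contradiction.

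*Step 3: a structure that lowers the LP's payoff.* By Steps 1 and 2, equation (6) and continuity, there is $a'$ near $a$ with

$$U':=\bar V(a')-c(a')>U^0,\qquad m(a')-\bar V(a')<\sum_i\Pi_i.$$

The set $B=\{b\in A:m(b)-c(b)-U'<\sum_i\Pi_i\}$ is open in $A$ and contains $a'$. Choose a continuous $\theta:A\to[0,1]$ that equals one at $a'$ and zero outside $B$. Let $\pi'$ be an exogenous structure that attains $\bar V(a')$ at $a'$, and define

$$\pi''_b=\theta(b)\pi'_b+(1-\theta(b))\pi^0_b.$$

Under $\pi''$, the GP obtains at least $U'$. Actions outside $B$ give her at most $U^0$, so her choice $b$ lies in $B$. The LP then receives at most $m(b)-c(b)-U'<\sum_i\Pi_i$. This contradicts $G(s)=\sum_i\Pi_i$. ∎

### 7.4 Proof of Proposition 4

Fix a project and drop its index. Let $(f,a)$ be feasible in the relaxed problem. Put $\bar F(y)=\Pr_a(x>y)$ and $\bar F_a=\partial_a\bar F$.

On $[0,\bar y)$, the ratio $r=\bar F_a/\bar F$ is the mean of $\partial_a\varphi/\varphi$ conditional on $x>y$. It therefore increases strictly from $r(0)=0$.

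We have $f(0)=0$, $0\le f'\le\alpha$ almost everywhere, and $E_af=\int f'\bar F$. By the intermediate value theorem, there is $K\in[0,\bar y]$ such that $D(y)=f'(y)-\alpha\mathbf 1\{y>K\}$ satisfies $\int D\bar F_a=0$. The contract $\alpha(x-K)^+$ thus gives the same marginal incentive at $a$ as $f$ does. By concavity, $a$ is a best response to it.

This contract costs no more than $f$, which is to say $\int D\bar F\ge0$. To see this, note that $D\ge0$ below $K$ and $D\le0$ above $K$.

- If $0<K<\bar y$, then $r(K)\int D\bar F\ge\int Dr\bar F=0$, and $r(K)>0$.
- If $K=\bar y$, then $D\ge0$.
- If $K=0$, then $D\le0$ and $\int D\bar F_a=0$, so $D=0$ almost everywhere.

Hence $\bar\Pi_i=\Pi_i$, and this value is the supremum over pairs $(K,a)$ in which $a$ is a best response to $\alpha(x-K)^+$. These pairs form a compact set, so the supremum is attained. Proposition 2 completes the proof. ∎

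### 7.5 Proof of Proposition 5

Let $v(t)=\inf\{E_\gamma s:E_\gamma X=t\}$ for $t\ge0$. Mixing distributions shows that $v$ is convex. Point masses show that $v(X)\le s(x)$, that $0\le v(t)\le t$, and that $v=0$ on $[0,K]$.

Put $U=\max_a[v(m(a))-c(a)]\ge0$. Among the maximizers, let $b$ have the largest mean. Let $\ell$ be a supporting line of $v$ at $m(b)$, with slope $\beta$. The bounds on $v$ give $\beta\in[0,1]$. Since $\ell(K)\le0$,

$$U\le\beta(m(b)-K)-c(b).\tag{7}$$

Suppose first that $\beta=0$. Then (7) gives $c(b)=0$, so the zero contract guarantees at least $m(b)$. Under $s$, assign each strategy a distribution that comes sufficiently close to the infimum defining $v$. The GP then chooses a maximizer of $v(m(a))-c(a)$, and the LP receives at most $m(b)$.

Now suppose $\beta>0$, and let $\tilde s=\beta(X-K)^+$. Fix any assignment $\pi$ and any best response $a$ to $\tilde s$. By (7), strategy $b$ gives the GP at least $U$ under $\tilde s$. Since $K>0$ and $m(a)>0$,

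$$\beta m(a)-c(a)>E_{\pi_a}\tilde s-c(a)\ge U.\tag{8}$$

Construct a new assignment. Under $a$, the total return is $t$ with probability $m(a)/t$ and zero otherwise. Expected pay under $s$ is then at least $m(a)\ell(t)/t$, which tends to $\beta m(a)$ as $t\to\infty$. Give every other strategy a distribution under which the GP's utility from $s$ is at most $U+\varepsilon$.

By (8), $a$ is the unique best response to $s$ for large $t$ and small $\varepsilon$. So the guarantee of $s$ is at most $(1-\beta)m(a)\le m(a)-E_{\pi_a}\tilde s$. Since $\pi$ was arbitrary, the result follows. ∎

### 7.6 Proof of Proposition 6

As $A$ is finite, every selection $a\mapsto\pi_a\in\Gamma(a)$ is a structure. Let $\underline\pi_a$ minimize expected pay under $s$ over $\Gamma(a)$. Let $b$ be the GP's choice under $(s,\underline\pi)$, and let $U$ be her utility. Then

$$G(s)\le m(b)-c(b)-U.\tag{9}$$

Apply Lemma 1 to the function $\max s-s$ at $b$, and change signs. This gives functions $g_i$ with

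$$\sum_ig_i\le s,\qquad\sum_iE_{b_i}g_i=E_{\underline\pi_b}s,\qquad g_i(y')-g_i(y)\le\delta_i(y',y),$$

where $\delta_i$ is still defined from $s$.

Set $f_i=g_i-\min g_i\in\mathcal S_i$ and $H=-\sum_i\min g_i$. Then $\tilde s=(\sum_if_i-H)^+$ belongs to $\mathcal S$, and $\sum_ig_i\le\tilde s\le s$.

Fix any structure $\pi$. Under $(\tilde s,\pi)$, action $b$ gives the GP at least $U$. If her maximal utility equals $U$, then $b$ is a best response, and the LP receives at least $G(s)$ by (9).

Otherwise, her choice $a$ gives her more than $U$. Let $\pi'$ agree with $\pi$ at $a$ and with $\underline\pi$ elsewhere. Under $(s,\pi')$, action $a$ gives her more than $U$, and all other actions give her at most $U$. Hence

$$G(s)\le m(a)-E_{\pi_a}s\le m(a)-E_{\pi_a}\tilde s=\Pi(\tilde s,\pi).$$

Thus $G(\tilde s)\ge G(s)$. If $H<0$, replacing it by zero removes a constant payment and raises the guarantee. ∎

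### 7.7 Proof of Proposition 7

Write $w(T)=\sum_{i\in T}w_i$ and $p_T=\min_{i\in T}p_i$. By its definition, $z^*$ is the smallest $z$ such that

$$z\ge p_T\,(z+w(T))\quad\text{for all nonempty }T.\tag{10}$$

*Part 1.* Suppose the set of good projects is $S$. Funding exactly $S$ pays $z^*+w(S)$, and funding a proper subset pays less.

Suppose the GP also funds a nonempty set $T$ of bad projects. All of them succeed with probability at most $p_T$. By (10), her expected pay is at most

$$p_T(z^*+w(S)+w(T))\le z^*+w(S).$$

So funding exactly the good projects is optimal. Since $\lambda_iw_i=c_i$, every screening choice then gives her $z^*$, and the first best is a best response.

*Part 2.* Write $s(S)$ for the payment when the projects in $S$ return $R$ and the others return $I$.

For each $S$, construct a distribution of $Q$ from one uniform variable $\xi$. A project $i\in S$ belongs to $Q$ when $\xi\le\lambda_i$. A project $j\notin S$ belongs to $Q$ when $\xi>1-\lambda_j$.

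If $S$ is nonempty and $i$ has the smallest $\lambda_i$ in $S$, then $\lambda_i+\lambda_j\le1$ implies that the events $\{i\in Q\}$ and $\{Q=S\}$ coincide. If $S$ is empty, then $\Pr(Q=S)=1-\lambda_{\max}$. In both cases,

$$\Pr(Q=S)\ge\lambda_{\min}.\tag{11}$$

For nonempty $S$ and this $i$, the GP could leave project $i$ unscreened and unfunded. Deterring this requires $\lambda_i[s(S)-s(S\setminus\{i\})]\ge c_i$. Induction on $|S|$ gives $s(S)\ge s(\emptyset)+w(S)$.

Now use the distribution of $Q$ built for the empty set. Let $L=\{i:\xi'\le p_i\}$ for an independent uniform variable $\xi'$. When no project is good, the GP could fund any nonempty set $T$. Therefore

$$s(\emptyset)\ge p_Ts(T)\ge p_T(s(\emptyset)+w(T)).$$

By (10), $s(\emptyset)\ge z^*$. So $s\ge s^*$ at all outcomes without a loss. At the remaining outcomes, $s^*=0$.

*Part 3.* Let $W=\sum_i[I+\lambda_i(R-I)-c_i]$ be the first-best total payoff. The contract $s^*$ guarantees $W-z^*$.

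Take any $s\ge0$. The GP's utility is nonnegative, so the LP receives at most the total payoff. Any strategy that leaves a project unscreened has total payoff at most $W-\Delta$.

Suppose that, for some set $S$ of good projects and some distribution of $L$, funding exactly $S$ is not optimal for the GP. Combine that distribution of $L$ with the distribution of $Q$ in (11). Her best response either leaves a project unscreened or makes a wrong funding decision when $Q=S$. The latter loses at least $\lambda_{\min}\min\{R-I,\ I-p_1R\}\ge\Delta$. So $s$ guarantees at most $W-\Delta$.

Otherwise, funding exactly the good projects is always optimal for her. If screening every project is not optimal under some structure, then $s$ again guarantees at most $W-\Delta$. If it is optimal under every structure, then part 2 gives her at least $z^*$, and $s$ guarantees at most $W-z^*$.

Since $z^*\le\Delta$, no contract has a higher guarantee than $s^*$. ∎
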